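# Sharp Limits on Greedy and Optimal Predictive Enforcement

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-state model of predictive enforcement, Che, Kim, and Mierendorff find that greedy use of crime data has no long-run value, whereas optimal exploration lowers crime and social loss. We determine how far this comparison extends to arbitrary finite hidden Markov chains. We study steady states in which data come only from enforcement and offenders do not see them. Greedy prediction never reduces crime below its no-data level. It saves at most a fraction $\hat y$ of the no-data loss, where $\hat y$ is the capture probability that just deters an offender. Optimal exploration raises crime and loss over greedy prediction by a factor of at most $1/(1-\hat y)$. These bounds are sharp when crime opportunities are frequent enough and the enforcer is patient enough. We construct large cyclic chains in which greedy prediction nearly attains its maximal saving while optimal prediction saves almost nothing.

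**Keywords:** Data-driven enforcement, restless bandit, incomplete learning, inspection game

## 1 Introduction

Police departments and regulators use forecasts to decide where to look, and where they look determines the data for the next forecast. A natural response to this feedback is to explore, by sometimes enforcing where the forecast does not justify the cost.

Che, Kim, and Mierendorff (2023, 2026), henceforth CKM, make a strong case for exploration. In their model a neighborhood switches between a safe state and a crime-prone state, and a policymaker (PM) learns only from the crimes she intercepts. They compare **non-predictive (NP)** enforcement, which ignores the data, **greedy predictive (GP)** enforcement, which uses them myopically, and **optimal predictive (OP)** enforcement. GP has the same long-run loss as NP. OP enforces more readily than GP, which deters offenders and lowers the equilibrium loss.

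With two states, the current crime forecast summarizes everything the PM knows. This rules out cycles, and it rules out minor offenses that give clues about later ones. We let the state follow any finite irreducible Markov chain and ask how much better, or worse, one regime can be than another.

Our first result is a lower bound. In every environment, a policy that enforces only when the forecast exceeds average crime by a fixed margin has zero long-run enforcement (Theorem 1). Hence GP can never sustain a lower crime rate than NP.

Our second result is a construction. Take any finitely valued risk and any coarse forecast of it. There is an environment in which a patient OP enforcer performs approximately as if she saw the risk. In the same environment a GP enforcer performs approximately as if she saw only the coarse forecast, provided average crime exceeds the enforcement cost (Theorem 2).

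Together these give the exact range of the equilibrium comparison (Theorem 3). Let $c$ be the flow cost of full enforcement, and let $\hat y$ be the capture probability at which an offender is indifferent. If opportunities arrive at an average rate above $c$, every equilibrium obeys the following bounds.

| Regime | Rate of attempted crime | Flow loss |
|---|---|---|
| NP | $c$ | $c$ |
| GP | between $c$ and $c/(1-\hat y)$ | between $(1-\hat y)c$ and $c$ |
| OP | between $0$ and $c/(1-\hat y)$ | between $0$ and $c$ |

Suppose the opportunity rate exceeds $c/(1-\hat y)$. Then any pair of GP and OP crime rates in these ranges is approximated by *all* equilibria of some environment, for a sufficiently patient PM. The same is true of any pair of losses.

In particular, the two predictive regimes can trade places. We give an environment in which, for every $\hat y\in[0.61,0.71]$, GP saves about 35 percent of the no-data loss. Switching to a patient OP enforcer roughly doubles crime and forfeits almost all of that saving.

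**Related Literature.** The model and the three regimes are due to CKM, who build on Keller, Rady, and Cripps (2005). Both versions of their paper use two states, so our examples mark the limits of their results without contradicting them. The two-state case of Theorem 1 is implicit in their analysis of GP.

The permanent abandonment of a useful action is a theme of Rothschild (1974) and Denrell and March (2001). Slivkins, Xu, and Zuo (2025) characterize when greedy algorithms fail for a fixed unknown reward function. In Theorem 1 the state keeps changing, and an idle enforcer's forecast may rise above her threshold again. Keller and Rady (1999) and Ortner, Ryabko, Auer, and Munos (2014) study optimal exploration in changing environments without strategic offenders.

The conflict between efficient detection and deterrence is known from static models; see Persico (2002) and Eeckhout, Persico, and Todd (2010). Ichihashi (2023) shows that withholding information from enforcers can improve deterrence. We borrow that static effect. Our contribution is to generate the information gap from exploration alone, with the same prior and technology in both regimes, and to find its exact limits.

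## 2 Preliminaries

### 2.1 Setup

An **environment** consists of a finite state space, an irreducible Markov generator $Q$ with stationary distribution $\pi$, and a relative risk function $a\ge0$ with $\langle\pi,a\rangle=1$. Here $\langle p,g\rangle$ denotes the expectation of $g$ under $p$.

In state $\omega$, crime opportunities arrive at Poisson rate $\bar\lambda a(\omega)$. Each is taken with a constant probability $x$. We call $\mu=x\bar\lambda$ the **crime rate**. CKM's model is the case $a=(0,1/\pi_0)$ and $\bar\lambda=\pi_0\lambda$.

The PM chooses enforcement $y_t\in[0,1]$ at flow cost $cy_t$. An attempted crime is detected and stopped with probability $y_t$. Otherwise it goes unobserved and costs 1. We assume $\bar\lambda>c>0$ throughout.

**Prediction.** At belief $p$, the forecast and the flow loss are
$$m(p)=\mu\langle p,a\rangle,\qquad \ell(p,y)=m(p)(1-y)+cy .$$
A detection moves the belief to $p^+=pa/\langle p,a\rangle$. Between detections, $\dot p=pQ-y\,m(p)(p^+-p)$. The belief therefore has generator
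$$\mathcal Gf(p,y)=\nabla f(p)\cdot pQ+y\,m(p)\big[f(p^+)-f(p)-\nabla f(p)\cdot(p^+-p)\big],$$
where the second term is zero if $m(p)=0$.

**Steady states.** A steady state at $\mu$ is a distribution $\Gamma$ of $(p,y)$ that satisfies the balance equation
$$\int\mathcal Gf\,d\Gamma=0\quad\text{for all }f\in C^1. \tag{1}$$
This is the standard occupation-measure formulation (Kurtz and Stockbridge, 1998). It covers the invariant distribution of any Markov policy, including policies that hold the belief at a cutoff by partial enforcement. By Dynkin's formula, it also covers every long-horizon limit of the time-averaged distribution of $(p_t,y_t)$ under any policy.

Taking $f$ linear gives $\int p\,d\Gamma=\pi$. An offender's **capture probability** and the PM's **loss** are
$$h=\int y\langle p,a\rangle\,d\Gamma,\qquad L=\int\ell\,d\Gamma=\mu(1-h)+c\int y\,d\Gamma. \tag{2}$$
In CKM's model, $h$ is expected enforcement conditional on the crime-prone state.

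### 2.2 Enforcement regimes

Under NP, the PM best responds to the constant forecast $\mu$, and her loss is $\min\{\mu,c\}$.

A steady state is **greedy** if almost surely $y=1$ when $m>c$ and $y=0$ when $m<c$. Equivalently, $L=\int\min\{m,c\}\,d\Gamma$.

Let $W(p)$ be the minimal discounted loss from belief $p$, given $\mu$ and a discount rate $r>0$. A steady state is **optimal** if $L=r\int W\,d\Gamma$. The invariant distribution of an optimal policy has this property, as one sees by averaging its discounted loss over the initial belief.

## 3 Exogenous Crime

### 3.1 A limit on greedy enforcement

**Theorem 1.** *In any environment, let $\Gamma$ be a steady state at $\mu$. Suppose that for some $c'>\mu$, almost surely $y=0$ whenever $m<c'$. Then $\Gamma$ is the point mass at $(\pi,0)$. In particular, GP has no steady-state enforcement if $\mu<c$.*

*Proof.* See Appendix A. □

In a nearly periodic environment, a greedy PM can follow the peaks of the cycle for a long time, even if average crime is far below $c$. The theorem says that she eventually loses track. The proof exhibits a bounded Cobb–Douglas function of the belief that rises in expectation whenever she enforces. Such a rise cannot continue in a steady state.

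CKM's equivalence of GP and NP is thus universal when $\mu<c$. For $\mu\ge c$, their argument extends to environments whose forecasts revert to the mean at a single exponential rate.

**Proposition 1.** *Suppose $Qa=\rho(1-a)$ for some $\rho>0$, as holds in every two-state environment. If $\mu\ge c$, every greedy steady state has $L=c$.*

*Proof.* Let $f=(\max\{c-m,0\})^2$. Since $m(p^+)\ge m(p)$ by Cauchy–Schwarz, $\mathcal Gf=0$ where $m\ge c$. Where $m<c$, we have $y=0$ and $\mathcal Gf=-2\rho(c-m)(\mu-m)<0$. By (1), $m\ge c$ almost surely. □

### 3.2 Separating greedy from optimal enforcement

A **risk pair** $(R,Z)$ consists of finitely valued nonnegative random variables with $\mathbb ER=1$ and $\mathbb E[R\mid Z]=Z$. Think of $R$ as the true relative risk and of $Z$ as a coarse forecast.

A static enforcer who observes $X\in\{R,Z\}$ enforces when $\mu X>c$. A steady state at $\mu$ **$\varepsilon$-tracks** $X$ if it nearly reproduces her capture probability and loss:
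$$h\le \mathbb E[X;\ \mu X\ge c-\varepsilon]+\varepsilon, \tag{3a}$$
$$h\ge \mathbb E[X;\ \mu X> c+\varepsilon]-\varepsilon, \tag{3b}$$
$$|L-\mathbb E\min\{\mu X,c\}|\le\varepsilon. \tag{3c}$$
Here $\mathbb E[X;A]$ means $\mathbb E[X1_A]$.

**Theorem 2.** *Fix $\bar\lambda>c$, a risk pair $(R,Z)$, and $\varepsilon>0$. There are an environment and an $r_0>0$ with the following properties.*

*(i) If $r<r_0$, every optimal steady state at every $\mu\in[0,\bar\lambda]$ $\varepsilon$-tracks $R$.*

*(ii) Every greedy steady state at every $\mu\in[0,\bar\lambda]$ satisfies (3a) with $X=Z$. If $\mu\ge c+\varepsilon$, it $\varepsilon$-tracks $Z$.*

*Proof.* See Appendix B. □

The environment is a long cycle whose phase is hidden and slightly noisy. Most of the cycle consists of short slots. The phase determines each slot's expected risk $Z$, and its realized risk $R$ is drawn afresh in every cycle.

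Each cycle opens with a window of infrequent offenses whose timing reveals all the coming draws. OP pays to watch this window. GP does not, because the forecast there is below cost. GP also cannot learn a slot's risk while in it, because the slot is too short.

The main difficulty is to show that GP knows the phase in *every* steady state, although she never tries to learn it. We place a sharp peak and a sparse pattern of crime-free moments in the cycle. A PM who is unsure of the phase then learns about it almost any time she enforces. When $\mu$ exceeds $c$ by a margin, she enforces often enough for this to resolve her uncertainty.

**Corollary 1.** *Fix $\mu\in(c,\bar\lambda]$ and $\varepsilon>0$.*

*(i) In some environment, every greedy steady state has loss below $\varepsilon$, while NP has loss $c$.*

*(ii) In some environment, average enforcement exceeds $1-\varepsilon$ in every greedy steady state. For all small $r$, it is below $\varepsilon$ in every optimal steady state.*

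*Proof.* Let $R$ equal a large number $B$ with probability $1/B$, and 0 otherwise. Apply Theorem 2 with a sufficiently small tolerance, taking $Z=R$ for (i) and $Z=1$ for (ii). Average enforcement is recovered from $h$ and $L$ by (2). □

Thus, for $\mu>c$, both the payoff equivalence and the under-enforcement of GP (CKM's Propositions 3 and 2) can fail by nearly the largest possible margin.

## 4 Endogenous Crime

As in CKM, offenders do not see the data. They offend if $h<\hat y$ and abstain if $h>\hat y$, where $\hat y\in(0,1)$.

A **GP equilibrium** is a crime rate $\mu\in[0,\bar\lambda]$ and a greedy steady state at $\mu$, such that $\mu=\bar\lambda$ if $h<\hat y$ and $\mu=0$ if $h>\hat y$. An **OP equilibrium** is defined in the same way with an optimal steady state. Under NP, the usual inspection game gives $\mu=L=c$.

**Lemma 1.** *GP and OP equilibria exist in every environment, for every $r>0$.*

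*Proof.* See Appendix C. □

### 4.1 Comparing regimes

**Theorem 3.** *(i) In every environment and for every $r>0$, all equilibria satisfy*
$$c\le\mu_{GP}\le\frac{c}{1-\hat y},\qquad (1-\hat y)c\le L_{GP}\le c,$$
$$0<\mu_{OP}\le\frac{c}{1-\hat y},\qquad 0<L_{OP}\le c .$$
*Consequently $\mu_{OP}/\mu_{GP}$ and $L_{OP}/L_{GP}$ are at most $1/(1-\hat y)$.*

*(ii) Suppose $\bar\lambda>c/(1-\hat y)$. Fix $\delta>0$ and targets $\mu_G\in[c,\,c/(1-\hat y)]$ and $\mu_O\in[0,\,c/(1-\hat y)]$. There are an environment and an $r_0>0$ such that:*

- *every GP equilibrium has $(\mu,L)$ within $\delta$ of $(\mu_G,(1-\hat y)\mu_G)$;*
- *for $r<r_0$, every OP equilibrium has $(\mu,L)$ within $\delta$ of $(\mu_O,(1-\hat y)\mu_O)$.*

The targets $\mu_G=c$ and $\mu_O=c/(1-\hat y)$ approach both ratio bounds at once. GP then saves nearly the fraction $\hat y$ of the no-data loss, and OP saves nearly nothing.

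*Proof of (i).* At $\mu=0$, greedy and optimal steady states have $L=0$, hence $h=0$, which is inconsistent with equilibrium. So $\mu>0$ and $h\le\hat y$, and (2) gives $L\ge(1-\hat y)\mu$.

Under GP, $L=\int\min\{m,c\}\,d\Gamma\le c$. Under OP, $L\le c$ because permanent full enforcement shows that $rW\le c$.

Finally, if $\mu_{GP}<c$, Theorem 1 gives $h=0$. Offenders then choose $\mu_{GP}=\bar\lambda>c$, a contradiction. □

For (ii), we first locate the equilibria of the environments in Theorem 2.

**Lemma 2.** *Let $\bar\lambda>c/(1-\hat y)$. Suppose a risk pair and numbers $\alpha\in(0,1)$ and $\beta>0$ satisfy*
$$\mathbb E[Z;Z>\alpha]<\hat y<\mathbb E[Z;Z\ge\alpha],\qquad \mathbb E[R;R>\beta]<\hat y<\mathbb E[R;R\ge\beta]. \tag{4}$$
*For all small $\varepsilon$, in the environment of Theorem 2 with $r<r_0$, every equilibrium satisfies*
$$|\alpha\mu_{GP}-c|\le\varepsilon,\qquad |\beta\mu_{OP}-c|\le\varepsilon .$$
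*The losses satisfy (3c), with $X=Z$ under GP and $X=R$ under OP.*

*Proof.* By Theorem 3(i), $0<\mu<\bar\lambda$, so $h=\hat y$. Take $\varepsilon$ smaller than the gaps in (4), and consider GP.

If $\alpha\mu<c-\varepsilon$, then (3a) gives $h\le\mathbb E[Z;Z>\alpha]+\varepsilon<\hat y$. If $\alpha\mu>c+\varepsilon$, then $\mu>c+\varepsilon$, and (3b) gives $h\ge\mathbb E[Z;Z\ge\alpha]-\varepsilon>\hat y$. Both are impossible.

Hence $\mu\ge(c-\varepsilon)/\alpha\ge c+\varepsilon$ for small $\varepsilon$, so (3c) applies. The argument for OP is the same and needs no lower bound on $\mu$. □

*Proof of Theorem 3(ii).* By perturbing the targets, we may take them to be distinct and interior. Put $\alpha=c/\mu_G\in(1-\hat y,1)$ and $\beta=c/\mu_O>1-\hat y$. For large $B$, define a risk pair on three events.

- On the *high* event, $R=Z=B$.
- On the *middle* event, which has probability $1/B$, $Z=\alpha$. Here $R$ has conditional mean $\alpha$ and takes values in $\{\beta,B\}$ if $\beta<\alpha$, or in $\{0,\beta\}$ if $\beta>\alpha$.
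- On the *low* event, $R=Z=\underline z$.

Choose the probability of the high event so that the high and middle events together contribute exactly $\hat y$ to
$$\mathbb E[R;R>\beta]+\tfrac12\mathbb E[R;R=\beta].$$
Then choose $\underline z$ so that $\mathbb ER=1$. As $B\to\infty$, the low event has probability tending to one, and $\underline z\to1-\hat y<\min\{\alpha,\beta\}$.

For large $B$, the inequalities for $R$ in (4) hold because $R=\beta$ has positive probability. Those for $Z$ follow from
$$\mathbb E[Z;Z>\alpha]\le\mathbb E[R;R>\beta],\qquad \mathbb E[Z;Z\ge\alpha]\ge\mathbb E[R;R\ge\beta].$$
Moreover, $\mathbb E\min\{\mu_GZ,c\}\to(1-\hat y)\mu_G$ and $\mathbb E\min\{\mu_OR,c\}\to(1-\hat y)\mu_O$. Fix $B$ large and apply Lemma 2 with $\varepsilon$ small. □

### 4.2 An example

The reversal does not require a finely tuned $\hat y$. Let $Z$ take the values $0.4$, $0.8$ and $48.8$ with probabilities $0.70$, $0.29$ and $0.01$. Let $R=Z$ unless $Z=0.8$. In that case, let $R=48.8$ with probability $1/121$ and $R=0.4$ otherwise.

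With $\alpha=0.8$ and $\beta=0.4$, condition (4) reads
$$0.488<\hat y<0.72,\qquad 0.6049\ldots<\hat y<1 .$$
Set $\bar\lambda=4c$. By Lemma 2, for any desired accuracy there is a single environment with the following outcomes, for all $\hat y\in[0.61,0.71]$ and all small $r$.

| Regime | Crime rate | Loss |
|---|---|---|
| NP | $c$ | $c$ |
| GP | $1.25c$ | $0.65c$ |
| OP | $2.5c$ | $c$ |

A greedy PM cannot tell which of the medium-risk slots are dangerous. Once $\mu$ exceeds $1.25c$, she patrols them all and catches 72 percent of offenders, which is enough to deter.

An exploring PM learns which slots are dangerous and drops the others. This lowers her loss at a given crime rate, but she now catches only about 60 percent of offenders. Crime rises until even the safest slots are worth patrolling. At that point her information saves her nothing.

## 5 Conclusion

When data come only from enforcement, greedy prediction cannot reduce equilibrium crime below the no-data level in any finite hidden Markov environment. It can still save up to a fraction $\hat y$ of the loss. Exploration can weaken deterrence, because an enforcer who knows more is also more willing to stay away. Theorem 3 gives the exact range of these effects across environments.

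Our examples use large cyclic chains and a patient PM. We do not determine how few states suffice to reverse the ranking, or whether the bounds improve for time-reversible chains.

## A Proof of Theorem 1

**Step 1: Beliefs almost surely have full support.** Apply (1) to $f(p)=\delta(1-e^{-p_i/\delta})$ and let $\delta\to0$. Then $f\to0$ uniformly, and $\partial f/\partial p_i\to1_{\{p_i=0\}}$ boundedly. Since $p_i=0$ implies $p_i^+=0$, we obtain
$$\int1_{\{p_i=0\}}(pQ)_i\,d\Gamma=0 .$$
The integrand is nonnegative. By irreducibility, every belief without full support has some $i$ with $p_i=0<(pQ)_i$. Such beliefs therefore have probability zero.

**Step 2: A test function with nonnegative drift.** Choose $\gamma$ so large that $\gamma\pi_i\ge2$ for all $i$ and $(\gamma-1)c'>\gamma\mu$. Let
$$F(p)=\prod_ip_i^{\gamma\pi_i},$$
which is $C^1$. For $p$ with full support, put $g_i=p_i/\pi_i$. Then $\nabla F\cdot pQ=\gamma F(p)I(p)$, where
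$$I(p)=\sum_{j\ne i}\pi_jQ_{ji}\Big(\frac{g_j}{g_i}-1\Big)\ \ge\ \sum_{j\ne i}\pi_jQ_{ji}(\log g_j-\log g_i)=0 .$$
The last equality is stationarity of $\pi$. The inequality is classical (compare Donsker and Varadhan, 1975). By irreducibility, it is strict unless $p=\pi$.

Next, $\langle\pi,a\rangle=1$ gives $m\,\nabla F\cdot(p^+-p)=\gamma F(p)(\mu-m)$. Using $F(p^+)\ge0$, we find
$$\mathcal GF\ \ge\ F(p)\Big[\gamma I(p)+y\big((\gamma-1)m-\gamma\mu\big)\Big].$$
Almost surely, $y>0$ implies $m\ge c'$. The right side is therefore nonnegative, and it is positive unless $(p,y)=(\pi,0)$. Equation (1) completes the proof. □

## B Proof of Theorem 2

Let $\bar R=\max R$. Throughout, $C$ denotes constants that depend only on $c$, $\bar\lambda$ and $\bar R$.

### B.1 A preliminary result

**Lemma 3.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all $\mu\le\bar\lambda$ and $X\in\{R,Z\}$. Suppose $X'\ge0$ and $y\in[0,1]$ are jointly distributed with $X$, that $\mathbb E|X'-X|\le\delta$, and that*
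$$L:=\mathbb E[\mu X'(1-y)+cy]\le\mathbb E\min\{\mu X',c\}+\delta .$$
*Then $L$ and $h:=\mathbb E[yX']$ satisfy (3a)–(3c).*

*Proof.* Replacing $X'$ by $X$ changes $h$ by at most $\delta$. It changes each expectation in the display by at most $\bar\lambda\delta$. Since $L\ge\mathbb E\min\{\mu X',c\}$, this gives (3c) for small $\delta$. It also gives
$$\mathbb E\big[y\max\{c-\mu X,0\}+(1-y)\max\{\mu X-c,0\}\big]\le(1+2\bar\lambda)\delta .$$
Thus $\mathbb E[yX;\mu X<c-\varepsilon]$ and $\mathbb E[(1-y)X;\mu X>c+\varepsilon]$ are each at most $\bar R(1+2\bar\lambda)\delta/\varepsilon$. This yields (3a) and (3b) for small $\delta$. □

### B.2 The environment

Fix a small $\eta>0$, to be chosen in terms of $\varepsilon$, $c$, $\bar\lambda$ and $\bar R$ alone. Let $\kappa=c/(2\bar\lambda)<1/2$. Choose $\tau$ with $e^{-\eta\kappa\tau}<\eta$, and put $T=\tau/\eta$. The **phase** $\theta$ lies on the circle $[0,T)$.

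**Slots and codes.** Divide $[\tau,T)$ into consecutive slots $S_1,\dots,S_M$, each of length at most $\eta^2$. Give slot $j$ a label $z_j$. Choose the slots and labels so that each value $z$ of $Z$ covers the fraction $\Pr(Z=z)$ of $[\tau,T)$.

A **code** $\xi=(\xi_1,\dots,\xi_M)$ has independent coordinates, with $\xi_j$ distributed as $R$ given $Z=z_j$. Let $u$ be its law and $\Xi$ the support of $u$.

Divide the **opening window** $[0,\tau)$ into intervals $I_\xi$ of length $\tau u(\xi)$, one for each code. Define
$$a^0(\theta,\xi)=\begin{cases}\kappa\,1_{\{\theta\in I_\xi\}}/u(\xi)&\text{if }\theta<\tau,\\ \xi_j&\text{if }\theta\in S_j,\end{cases}\qquad a^*=\max a^0 .$$
Let $\pi_\infty$ be the product of the uniform law of $\theta$ and $u$. Then $\langle\pi_\infty,a^0\rangle=1-\eta+\eta\kappa\le1-\eta/2$.

**Special cells.** We use the theorem of Singer (1938). For every prime $n$ and $N=n^2+n+1$, there is a set $D\subset\mathbb Z_N$ of size $n+1$ such that each nonzero residue equals $d-d'$ for exactly one pair $d,d'\in D$.

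Divide the circle into $N$ equal half-open cells. Call the cells indexed by $D$ **quiet**, and call one other cell the **peak**. Define $a$ as follows.

- On quiet cells, $a=0$.
- On the peak, $a$ rises linearly in $\theta$ from $b$ to $2b$, whatever the code.
- Elsewhere, $a=a^0$.

Choose $b$ so that $\langle\pi_\infty,a\rangle=1$. Then $b\ge\eta N/3$.

Let $I'_\xi$ be $I_\xi$ with the quiet cells and the peak removed. Fix $n$ so large that
$$\frac{n+2}{N}\le\eta,\qquad\frac{a^*n}{b}\le\eta,\qquad\sum_\xi u(\xi)\,e^{-\eta\kappa|I'_\xi|/u(\xi)}\le\eta. \tag{5}$$
In particular, $b>a^*$.

Write $a_\theta=a(\theta,\cdot)$ and $\bar a(\theta)=\langle u,a_\theta\rangle$. Under $\pi_\infty$, the variable $a$ agrees with a copy of $R$ outside the opening window and the special cells. These have total probability at most $2\eta$. The same holds for $\bar a$ and $Z$. All four variables have mean one, so in these couplings
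$$\mathbb E|a-R|\le4\bar R\eta,\qquad\mathbb E|\bar a-Z|\le4\bar R\eta. \tag{6}$$

**The finite chain.** Environment $\mathcal E_k$ has states $(iT/k,\xi)$, for $0\le i<k$ and $\xi\in\Xi$. The phase advances one step at rate $k/T$. The code is redrawn from $u$ when the phase returns to 0, and is otherwise unchanged.

This chain is irreducible, and its stationary law $\pi_k$ is the product of the uniform law and $u$. Its relative risk is $a_k=a/\langle\pi_k,a\rangle$, where the denominator tends to 1.

We show that $\mathcal E_k$ satisfies the theorem, with $r_0=1/k$, for all large $k$. It suffices to rule out sequences of violations along which $k\to\infty$ and $\mu_k\to\mu$.

### B.3 Optimal steady states

Let $\Gamma_k$ be optimal at $\mu_k\to\mu$, with $r_k<1/k$. Put $L^*=\langle\pi_\infty,\min\{\mu a,c\}\rangle$. We claim that
$$\limsup_k L(\Gamma_k)\le L^*+C\eta. \tag{7}$$

The loss from never enforcing is linear in the initial belief, so $L(\Gamma_k)\le\mu_k$. This proves (7) if $\mu<\eta$. Assume now that $\mu\ge\eta$, and first consider the *exact model*, in which the phase moves at unit speed.

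**A rule for a known phase.** In each cycle, enforce fully until a crime is detected in some $I'_\xi$. Such a crime identifies the code as $\xi$. For the rest of the cycle, enforce exactly when $\mu a(\theta,\xi)>c$.

The opening window takes up a fraction $\eta$ of the cycle. By (5), it fails to identify the code with probability at most $\eta$. The rule's expected average loss is therefore at most $L^*+2c\eta$.

Suppose the PM's clock has a small error. As the error vanishes, the crime intensity over her presumed cycle converges in $L^1$ to the intensity without error. Generate both crime processes by thinning one Poisson process. They then coincide with probability tending to one, and so do her actions. Her expected loss per cycle is thus continuous at zero error.

**Learning the phase.** Enforce fully for $i$ cycles, and give weight $1/i$ to each detection time modulo $T$. Codes in successive cycles are independent and intensities are bounded. By the law of large numbers, this measure converges weakly in probability to the measure with density $\mu\bar a(\theta_0+\cdot)$, uniformly in the initial state.

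The limit is a continuous function of the initial phase $\theta_0$, and it is injective because the peak is unique. A minimum-distance estimator of $\theta_0$ is therefore uniformly consistent.

Now estimate the phase, wait for the code to be redrawn, and run the rule for many cycles. This gives a horizon $T'$ and a policy whose expected average loss over $[0,T']$ is at most $L^*+3c\eta$ from every initial state.

**Transfer to $\mathcal E_k$.** On $[0,T']$, the phase in $\mathcal E_k$ converges uniformly in probability to the exact phase. Use the same sequence of codes in both models, and thin a common Poisson process as above. For large $k$, the same policy then has expected average loss at most $L^*+4c\eta$ in $\mathcal E_k$, from every initial state.

Restarting the policy every $T'$ units of time gives
$$r_kW(p)\le\frac{r_kT'}{1-e^{-r_kT'}}\,(L^*+4c\eta)\quad\text{for all }p,$$
which proves (7).

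Finally, draw $(p,y)$ from $\Gamma_k$, then draw $\omega$ from $p$, and set $X'=a_k(\omega)$. Since $\omega$ has law $\pi_k$, the law of $X'$ converges to that of $a$ under $\pi_\infty$, with uniformly bounded support. By (6) and (7), the hypotheses of Lemma 3 hold for large $k$, with $X=R$ and $\delta=C\eta$. For small $\eta$, this proves part (i).

### B.4 Greedy steady states

Let $\Gamma_k$ be greedy at $\mu_k\to\mu$. If $\mu<c$, Theorem 1 gives $h=0$ for large $k$, so (3a) holds. Assume $\mu\ge c$.

**Step 1: The limit balance equation.** Regard beliefs as probability measures on the product of the circle and $\Xi$. This space is compact, so along a subsequence $\Gamma_k$ converges weakly to some $\Gamma$ with mean belief $\pi_\infty$.

Almost every belief under $\Gamma$ puts no mass on any given finite set of phases. Hence $p\mapsto\langle p,g\rangle$ is $\Gamma$-almost surely continuous for each bounded, piecewise continuous $g$. It follows that $h$ and $L$ converge, and that $\Gamma$ is greedy.

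We use two kinds of functions $g(\theta,\xi)$:

- smooth periodic functions of $\theta$;
- products $\phi(\theta)v(\xi)$, where $\langle u,v\rangle=0$ and $\phi$ is smooth on $[0,T]$ and vanishes near $T$.

For both kinds, $Q_kg-g'\to0$ uniformly, where $g'=\partial g/\partial\theta$. For the second kind, the redraw contributes nothing because $\langle u,v\rangle=0$.

Let $g$ be a finite vector of such functions, let $\Phi$ be a polynomial, and put
$$s=\langle p,g\rangle,\qquad J=\operatorname{Cov}_p(a,g)/\langle p,a\rangle .$$
The vector $J$ is the jump in $s$ after a detection, so it is bounded. Passing to the limit in (1) gives
$$\int\Big\{\nabla\Phi(s)\cdot\langle p,g'\rangle+y\,m\big[\Phi(s+J)-\Phi(s)-\nabla\Phi(s)\cdot J\big]\Big\}\,d\Gamma=0. \tag{8}$$
Complex-valued functions are handled through their real and imaginary parts.

**Step 2: In the limit, enforcement reveals nothing about the phase.** Let $\nu$ be the phase marginal of $p$. Let $e_j(\theta)$, for $j\in\mathbb Z$, be the Fourier characters of the circle, and put $\hat\nu_j=\langle p,e_j\rangle$.

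Apply (8) to $|\hat\nu_j|^2$. The drift term is zero, and the other term is $y\,m|J|^2$. Since $y>0$ implies $m\ge c$, we have $\operatorname{Cov}_p(a,e_j)=0$ for all $j$, almost surely on $\{y>0\}$. By uniqueness of Fourier coefficients, almost surely
$$y>0\ \Longrightarrow\ \mathbb E_p[a\mid\theta]=\langle p,a\rangle>0\quad\text{for $\nu$-almost every }\theta. \tag{9}$$

Next apply (8) to a product $\hat\nu_{j_1}\cdots\hat\nu_{j_d}$. The jump term now vanishes, so the product has mean zero unless $j_1+\dots+j_d=0$. By the Stone–Weierstrass theorem, the law of $\nu$ is invariant under rotations.

**Step 3: Separating known from unknown phases.** Let $K$ be the event that $\nu$ is a point mass, or equivalently that $|\hat\nu_1|=1$.

By Step 2, multiplying $\Phi$ by $|\hat\nu_1|^{2i}$ multiplies the integrand in (8) by the same factor, almost surely. Letting $i\to\infty$ shows that (8) holds separately on $K$ and on $K^c$. Below we condition on either event only when it has positive probability.

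Let $\bar p$ be the mean belief conditional on either event. Taking $\Phi$ linear gives $\langle\bar p,g'\rangle=0$. Functions of the first kind show that $\theta$ is uniform under $\bar p$. Functions of the second kind show that $\mathbb E_{\bar p}[v\mid\theta]=0$ whenever $\langle u,v\rangle=0$. Thus $\bar p=\pi_\infty$.

**Step 4: A PM who does not know the phase seldom enforces.** Condition on $K^c$.

If $y>0$, then (9) implies that $\nu$ puts no mass on quiet cells. It also puts no mass on the peak. Indeed, each value of $a$ on the peak exceeds $a^*$ and occurs at only one phase, so (9) would make $\nu$ a point mass.

Hence $\nu(\text{peak})>0$ implies $y=0$, and therefore
$$\mu b\,\nu(\text{peak})\le m\le c\le\mu .$$
So the peak has mass at most $1/b$. The law of $\nu$ given $K^c$ is rotation invariant, so almost surely every cell $i$ has mass $\nu_i\le1/b$.

Let $\sigma_j=\sum_{d\in D}\nu_{j+d}$. The difference-set property gives
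$$\sum_j\sigma_j=n+1,\qquad\sum_j\sigma_j^2=1+n\sum_i\nu_i^2\le1+\frac nb .$$
By Cauchy–Schwarz, the number of positive $\sigma_j$ is at least
$$\frac{(n+1)^2}{1+n/b}\ge N\Big(1-\frac nb\Big).$$
Rotation invariance now yields $\Gamma(\sigma_0=0\mid K^c)\le n/b$.

Since $y>0$ requires both $\sigma_0=0$ and $\langle p,a\rangle\le a^*$, (5) gives
$$\mathbb E[\,y\langle p,a\rangle\mid K^c]\le\eta. \tag{10}$$
Greediness implies $m(1-y)\le c$. Together with Step 3, this gives $\mu=\mathbb E[m\mid K^c]\le c+\bar\lambda\eta$. We conclude that
$$\mu>c+\bar\lambda\eta\ \Longrightarrow\ \Gamma(K^c)=0. \tag{11}$$

**Step 5: A PM who knows the phase forecasts approximately $Z$.** Condition on $K$. A belief now consists of a uniformly distributed phase $\theta$ and a distribution $q$ over codes. Write $\mathbb E_\theta$ for expectation conditional on $K$ and on the phase.

Apply (8) to $\langle p,\phi v\rangle^2$, with $\phi$ approximating the indicator of $[0,t]$. At Lebesgue points $t$, and thus for almost every $t$,
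$$\mathbb E_t\langle q,v\rangle^2=\int_0^t\mathbb E_\theta\Big[\frac{y\mu\operatorname{Cov}_q(a_\theta,v)^2}{\langle q,a_\theta\rangle}\Big]d\theta\ \le\ \frac{\bar\lambda^2}{c}\int_0^t\mathbb E_\theta\big[y\operatorname{Cov}_q(a_\theta,v)^2\big]d\theta. \tag{12}$$
The inequality uses the fact that $y>0$ implies $\langle q,a_\theta\rangle\ge c/\bar\lambda$. On special cells the covariance is zero.

*The opening window.* Outside special cells, $a_\theta$ is supported on one code and $\langle u,a_\theta\rangle=\kappa$. Enforcement requires $\langle q,a_\theta\rangle\ge2\kappa$. Therefore
$$y\le(a^*/\kappa)^2\,\|q-u\|_2^2 .$$
Sum (12) over the functions $v=1_{\{\xi\}}-u(\xi)$, for $\xi\in\Xi$. This bounds $\mathbb E_t\|q-u\|_2^2$ by a constant times its own integral over $[0,t]$. By Gronwall's inequality, $q=u$ almost surely in the opening window. That window therefore contributes nothing to (12), for any $v$.

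*The slots.* Fix $j$, and let
$$V_j=\{v:\ \mathbb E_u[v\mid\xi_1,\dots,\xi_{j-1}]=0\}.$$
Let $\|q\|_{(j)}^2$ be the sum of $\langle q,v\rangle^2$ over a basis of $V_j$.

In slots before $S_j$, the function $a_\theta$ depends only on $\xi_1,\dots,\xi_{j-1}$. So $a_\theta v\in V_j$ whenever $v\in V_j$. It follows that
$$\operatorname{Cov}_q(a_\theta,v)=\langle q,a_\theta v\rangle-\langle q,a_\theta\rangle\langle q,v\rangle$$
is bounded in absolute value by a constant times $\|q\|_{(j)}$. Summing (12) over the basis and applying Gronwall's inequality shows that $\|q\|_{(j)}=0$ almost surely before $S_j$.

Now take $v=\xi_j-z_j\in V_j$. For $t\in S_j$, only $S_j$ itself contributes to (12). This slot has length at most $\eta^2$, and the covariance on it is at most $\bar R^2$ in absolute value. Hence
$$\mathbb E_t\big(\langle q,\xi_j\rangle-z_j\big)^2\le\bar\lambda^2\bar R^4\eta^2/c .$$
In the opening window and on special cells, $\langle p,a\rangle=\bar a(\theta)$ exactly. By (6), there is therefore a coupling with
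$$\mathbb E\big[\,|\langle p,a\rangle-Z|\ \big|\ K\big]\le C\eta. \tag{13}$$

**Step 6: Conclusion.** Apply Lemma 3 conditionally on $K$, with $X'=\langle p,a\rangle$ and $X=Z$. Its loss hypothesis holds by greediness, and its coupling hypothesis is (13). For small $\eta$, the conditional distribution $(\varepsilon/2)$-tracks $Z$.

Also require $\eta\le\varepsilon/2$ and $\bar\lambda\eta<\varepsilon$. By (10), $\Gamma$ satisfies (3a) with tolerance $\varepsilon/2$. If $\mu\ge c+\varepsilon$, then (11) gives $\Gamma(K)=1$, so (3b) and (3c) hold with that tolerance as well.

Since $\mu_k$, $h(\Gamma_k)$ and $L(\Gamma_k)$ converge and $Z$ is bounded, $\Gamma_k$ satisfies the corresponding inequalities with tolerance $\varepsilon$ for large $k$. This rules out a sequence of violations and proves part (ii). □

## C Proof of Lemma 1

**Step 1: Steady states exist at each $\mu$.** For each integer $j$, run some policy from belief $\pi$, and let $\Gamma_j$ be the time-averaged law of $(p_t,y_t)$ on $[0,j]$. Dynkin's formula gives $|\int\mathcal Gf\,d\Gamma_j|\le2\|f\|_\infty/j$. Every weak limit point is therefore a steady state.

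For GP, use the Lipschitz policy $y=\min\{1,\,j\max\{m-c,0\}\}$. It satisfies $\ell-\min\{m,c\}\le1/j$, so limit points are greedy.

For OP, note first that $W$ is continuous in $(\mu,p)$. A fixed policy's loss is bounded and linear in $p$. Crime processes at rates $\mu$ and $\mu'$ can be coupled so that they first differ at a rate of at most $|\mu-\mu'|\max a$, whatever the policy.

Use a policy whose discounted loss is within $e^{-rj}/j$ of $W(\pi)$. Let $U_t$ be its expected continuation loss at time $t$. The dynamic programming principle gives
$$0\le U_t-\mathbb EW(p_t)\le1/j\quad\text{for }t\le j .$$
Also,
$$\int_0^j\mathbb E\,\ell(p_t,y_t)\,dt=r\int_0^jU_t\,dt+U_0-U_j .$$
Since $U$ is uniformly bounded, $\int(\ell-rW)\,d\Gamma_j\to0$. Limit points are therefore optimal.

**Step 2: An equilibrium exists.** In either regime, the conditions defining a steady state are linear in $\Gamma$ and closed in $(\mu,\Gamma)$. The attainable capture probabilities at $\mu$ thus form a nonempty compact interval $\mathcal H(\mu)$. The correspondence $\mathcal H$ has a closed graph, and $\mathcal H(0)=\{0\}$.

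If $\min\mathcal H(\bar\lambda)\le\hat y$, there is an equilibrium with $\mu=\bar\lambda$. Otherwise, the sets
$$\{\mu:\min\mathcal H(\mu)\le\hat y\}\quad\text{and}\quad\{\mu:\max\mathcal H(\mu)\ge\hat y\}$$
are nonempty and closed, and they cover $[0,\bar\lambda]$. They must intersect. At a common point $\hat y\in\mathcal H(\mu)$, which gives an equilibrium. □
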